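\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,a4wide}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\av}{\operatorname{av}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vb}{\boldsymbol{\beta}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]

\begin{document}
\title{Sparse Linear Regression with Outliers Requires Almost Quartically Many Samples when Memory is Nearly Linear}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Semidefinite programming estimates an $s$-sparse regression vector in $\mathbb{R}^d$ from about $s^2\log d$ contaminated samples, with an outlier term that does not grow with $s$. We show that light estimators cannot do this. When $d$ is a large power of $s$, every estimator that uses $ds^{o(1)}$ bits of memory and $s^{o(1)}$ passes over the data needs $s^{4-o(1)}$ samples, even for Gaussian covariates and noises. The bound is unconditional and allows unlimited running time. The exponent four is optimal for the underlying detection problem.
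\end{abstract}

\section{Introduction}
One reason for the success of the lasso \cite{Tib} is that it can be computed by repeatedly updating a single vector. We ask whether such simple computation remains possible in the presence of outliers. The clean model is
\begin{align}\label{model:clean}
y_i=\vx_i^\top\vb^*+\xi_i,\quad i=1,\dots,n,
\end{align}
where the pairs $(\vx_i,\xi_i)$ are i.i.d.\ and $\vb^*\in\mathbb{R}^d$ has at most $s$ non-zero entries. An adversary replaces at most $o$ of the pairs $(y_i,\vx_i)$ by arbitrary values.

Two kinds of tractable estimators are known. The first kind screens the covariates by a semidefinite program \cite{BDLS,SF,LN}. For covariates with finite kurtosis, Sasai and Fujisawa \cite{SF} obtained in this way the error bound
\begin{align}\label{sharp}
\|\hat\vb-\vb^*\|_2\lesssim\sqrt{\frac{s\log d}{n}}+\sqrt{\frac{o}{n}}\qquad\text{for } n\gtrsim s^2\log d .
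\end{align}
The second kind runs gradient iterations and robustifies each coordinate of the gradient separately \cite{LLC,MG}. It is much cheaper, but its bound has $\sqrt{so/n}$ in place of $\sqrt{o/n}$. At the end of their comparison of the two kinds, Sasai and Fujisawa ask for an estimator that is both sharp and computationally light.

We measure the computational burden by memory and passes.
\begin{definition}[$(\ell,b)$-procedure]
An $(\ell,b)$-procedure reads the $n$ samples in order, $\ell$ times, and keeps a state of $b$ bits. The new state is an arbitrary measurable function of the old state, the current sample, the time and a random seed independent of the data. The output is a function of the last state and the seed.
\end{definition}
For example, an iteration that keeps $O(d)$ numbers of $s^{o(1)}$ bits each, and evaluates $s^{o(1)}$ gradients, has $\ell b=ds^{o(1)}$. This remains true if averages are replaced by coordinatewise trimmed means, whose quantiles can be found by bisection.

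In this model we answer the question in the negative. If $\ell b=ds^{o(1)}$, then \eqref{sharp} is impossible not only at $n\asymp s^2\log d$, but for all $n$ up to $s^{4-o(1)}$. Thus light estimators need nearly the square of the number of samples that suffices in polynomial time.

Section \ref{sec:det} treats a detection problem for binary data, which contains the main difficulty. Section \ref{sec:cont} transfers the result to regression with outliers. All proofs are in the appendix.

\section{Method, result and related work}\label{sec:det}
Roughly, the result of this section is as follows. Suppose that $s$ unknown coordinates of a random sign vector have pairwise correlation about $1/s$. Computing all empirical correlations detects this from $O(s^2\log d)$ samples. With nearly linear memory and few passes, the number of samples required is $s^{4\pm o(1)}$.

\subsection{Method}
Let $d=sD$ and divide the coordinates, which we call columns, into blocks $\mathcal B_1,\dots,\mathcal B_s$ of size $D$. The samples are $\chi_1,\dots,\chi_n\in\{\pm1\}^d$. Under $\PP_0$ they are independent and uniform. Let $h_1,\dots,h_n$ be i.i.d.\ centered random variables with two possible values in $[-1,1]$. For $T=(T_1,\dots,T_s)\in\prod_j\mathcal B_j$, let $\PP_T$ be the law under which the samples are independent, with densities
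\begin{align}\label{planted}
\mathcal L_t=\E_{h_t}\prod_{j=1}^s(1+h_t\chi_{t,T_j})
\end{align}
relative to the uniform law. In words, the columns of $T$ share a hidden bias $h_t$ in sample $t$. We write $\E_T$ for the average over a uniform $T$. Every single column is uniform under $\PP_T$.

The obstacle to a lower bound is that the likelihood ratio of the memory state is far from one. Storing $k$ whole samples can already change it by a factor exponential in $k$. We therefore construct an approximation to this ratio and follow it in time.

After a small refinement of the state, the posterior laws of the columns behave as if they were independent. We separate them into three classes, according to how many bits the state holds about a column. Columns with fewer than about $s$ bits contribute positive factors, which we keep in full. Columns with between about $s$ and $s^2$ bits are handled by an expansion of bounded order. The expansion also tolerates one column of $T$ with more than about $s^2$ bits.

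The approximation fails when $T$ contains two columns of the last class. This has probability about $s^{-2}$, and it has to be paid for only once every $s^2$ samples, which gives $s^4$. Multiple passes are handled by running the construction forward and backward, and weighting the errors of each direction by the approximation from the other.

\subsection{Result}
\begin{theorem}\label{t:det}
For every $\gamma\in(0,1/40]$ there is a constant $C_\gamma$ with the following property. Suppose that
\begin{align}
s\ge C_\gamma,\quad D\ge s^{C_\gamma},\quad h_t^2\le s^{\gamma-1},\quad \ell b\le s^\gamma d .
\end{align}
Then every event $\mathcal E$ determined by the output of an $(\ell,b)$-procedure satisfies
\begin{align}
\bigl|\PP_0(\mathcal E)-\E_T\PP_T(\mathcal E)\bigr|\le C_\gamma\Bigl(s^{-\gamma}+\frac{n}{s^{4-80\gamma}}\Bigr).
\end{align}
\end{theorem}

The exponent four cannot be increased.
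\begin{proposition}\label{p:upper}
There is a numerical constant $C$ such that, if $h_t=\pm s^{-1/2}$, $s\ge2$ and $D\ge Cs^2\log d$, then a $(1,d+1)$-procedure distinguishes $\PP_0$ from every $\PP_T$ with error probability at most $1/10$, using at most $Cs^4\log^3d$ samples.
\end{proposition}

\begin{remark}
Some lower bound on $d$ is to be expected, since the power method is light and becomes effective when $n$ is of order $d$. We have not optimized $C_\gamma$ or the number $80$.
\end{remark}

\subsection{Related work}
Shamir \cite{Sha} and Dagan and Shamir \cite{DS} proved memory lower bounds for detecting one correlated pair. Their bounds need a correlation so small that the sample size is at least a fixed power of $d$. Raz \cite{Raz} initiated a line of superlinear memory bounds for parity and related problems; see \cite{GRT}, and \cite{LTWY} for a constant number of passes. Dudeja and Hsu \cite{DH} obtained multi-pass bounds for tensor PCA through communication complexity.

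For sparse PCA, Garg, Hastings, Pabbaraju and Sharan \cite{GHPS} proved $n\ell b\gtrsim d^{0.99}/s$, which gives no restriction when $b\ge d$. For sparse non-Gaussian component analysis with nearly linear memory, \cite{MS} gives a sample bound of order $s^{m/2}$, where $m$ is roughly the number of matched moments. In \eqref{planted} only the first moment is matched, and second moments already solve the problem with $O(s^2\log d)$ samples. Theorem \ref{t:det} holds far beyond that threshold.

Our refinement of the state (Lemma \ref{l:part}) is a variant of correlation rounding \cite{BRS}, of the regularity lemma for measures \cite{BC}, and of density-restoring partitions \cite{GPW}. The only external result used in the proofs, apart from elementary inequalities, is Bonami's inequality \cite{OD}, which is stated in Lemma \ref{l:poly}.

\section{Case of contamination}\label{sec:cont}
We return to \eqref{model:clean}. Roughly, with fewer than $s^{4-o(1)}$ samples, a vanishing fraction of outliers forces a light estimator to make an error of the same order as $\|\vb^*\|_2$.

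\subsection{Method}\label{sec:red}
We convert each binary sample into a regression sample. Let
\begin{align}
\mu=s^{(\gamma-1)/2},\qquad \varepsilon=\tfrac12s^{-\gamma/4},\qquad h_+=\frac{\mu\varepsilon}{1-\varepsilon},
\end{align}
and let $h_t$ equal $h_+$ with probability $1-\varepsilon$ and $-\mu$ otherwise. Write $\varphi$ for the standard normal density. For $y\in\mathbb{R}$ define
\begin{align}
\psi_y(z)=\frac{1}{h_+}\Bigl(\frac{\varphi(z-y/\sqrt s)}{\varphi(z)}-1\Bigr),\qquad
\psi^\circ_y=\psi_y\I_{|\psi_y|\le1/2}-\int\varphi\,\psi_y\I_{|\psi_y|\le1/2}.
\end{align}
Given $\chi_t$, draw $y_t\sim N(0,1)$. Then, independently for each column $a$, draw $z_{t,a}$ from the density $\varphi\cdot(1+\chi_{t,a}\psi^\circ_{y_t})$. The converted sample is $(y_t,\mathbf z_t/\sqrt2)$.

Samples with $h_t=h_+$ are almost exactly clean Gaussian regression samples. The others are the outliers, and they cancel the signal in every single coordinate.

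\subsection{Result}
\begin{theorem}\label{t:main}
For every $\gamma\in(0,1/40]$ there is a constant $C_\gamma'$ with the following property. Suppose that
\begin{align}
s\ge C'_\gamma,\quad d\ge s^{C'_\gamma},\quad s\le n\le s^{4-81\gamma},\quad \frac on\ge s^{-\gamma/4},\quad \ell b\le\tfrac12s^\gamma d .
\end{align}
Let $\hat\vb$ be the output of an $(\ell,b)$-procedure. Then there are a model \eqref{model:clean} and an adversary replacing at most $o$ samples such that
\begin{align}
\PP\bigl(\|\hat\vb-\vb^*\|_2\ge1/3\bigr)\ge1/3 .
\end{align}
In this model $\vx_i\sim N(0,\Sigma)$ with $I/2\preceq\Sigma\preceq I$, the noise is centered Gaussian with variance at most one and independent of $\vx_i$, and $\|\vb^*\|_2\le1$.
\end{theorem}

\begin{remark}
Take $\gamma$ small, $d$ polynomial in $s$, $o/n\asymp s^{-\gamma/4}$ and $s^{2+\gamma}\le n\le s^{4-81\gamma}$. The error bounds of \cite{SF,LN} tend to zero, while that of every light estimator stays above $1/3$. Since Gaussian covariates have finite kurtosis, the lower bound applies to the heavy-tailed class as well.
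\end{remark}

\begin{remark}
The theorem concerns memory and passes, and it is not a lower bound on running time. Proposition \ref{p:upper} shows that its exponent is the limit of Theorem \ref{t:det}. We do not know whether $s^{4+o(1)}$ samples suffice for a light estimator against every adversary.
\end{remark}

\subsection{Related work}
Without outliers, memory nearly linear in $d$ costs only logarithmic factors in the sample size \cite{SD}. With outliers, statistical query bounds \cite{DKS,LN} and reductions from a variant of planted clique \cite{BB} indicate that polynomial-time estimators need about $s^2$ samples. The idea of letting outliers cancel the first moment comes from these works, and the conversion in Section \ref{sec:red} is a form of the rejection kernel of \cite{BBH}. Because polynomial-time estimators exist at about $s^2$ samples, such arguments cannot give the separation in Theorem \ref{t:main}.

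On the algorithmic side, \cite{DKPP} gives robust estimators with nearly linear memory for dense problems, with sample size polynomial in $d$. Robust sparse mean estimators with running time subquadratic in $d$ are given in \cite{Pen,IP}. They are compatible with our result, since they are not restricted to $ds^{o(1)}$ bits.

\appendix
\section{Key propositions for Theorem \ref{t:det}}
We may assume that $n\le s^4$ and, by fixing the seed, that the procedure is deterministic. Set
\begin{align}
K=s^\gamma,\quad \mu=\sqrt{K/s},\quad \omega=K^{-6},\quad B=s/K^3,\quad L=\lfloor s^2/K^{26}\rfloor,\quad r=\lceil10/\gamma\rceil .
\end{align}
Then $|h_t|\le\mu$, $\mu K^2\le\omega$ and $\mu^4L\le\omega^4$. Let $q$ be an integer that is sufficiently large in terms of $r$, and put $\eta=s^{-q}$. The letter $C$ denotes constants depending on $\gamma$ and $q$. The symbol $\poly$ denotes quantities bounded by $Cs^c$, where $c$ depends on $r$ but \emph{not on $q$}. Finally, $C_\gamma$ is large in terms of $q$.

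We write $\av_j$ for the average over $a\in\mathcal B_j$, and $\langle\cdot\rangle$ for the uniform average over $z\in\{\pm1\}^n$. For $A\subset\{1,\dots,n\}$ let $z_A=\prod_{t\in A}z_t$ and $h_A=\prod_{t\in A}h_t$. For a function $v(z)$ define $\hat v(A)=\langle vz_A\rangle$ and
\begin{align}
\lambda_k[v]=\sum_{|A|=k}\hat v(A)h_A,\qquad U[v]=\sum_{k=1}^r\lambda_k[v],\qquad \lambda[v]=\langle v\rangle+U[v].
\end{align}
A probability density $p(z)$ is \emph{balanced} if $\sum_{1\le|A|\le2q(2r+1)}\hat p(A)^2\le s^{-20}$. Marginals of balanced densities are balanced. Until Section \ref{sec:last}, the data have law $\PP_0$, and the data, $T$ and $h$ are independent.

\subsection{Refined states}
Let $W_t$ list the states at the end of every pass and the states after sample $t$ in every pass. The event that $W_t$ has a given value is the intersection of a condition on $\chi_{\le t}$ and a condition on $\chi_{>t}$. Hence
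\begin{align}\label{markov}
\chi_{\le t}\text{ and }\chi_{>t}\text{ are independent given }W_t .
\end{align}
Moreover, $(W_t,\chi_{\le t})$ determines $W_0,\dots,W_t$, and $(W_t,\chi_{>t})$ determines $W_t,\dots,W_n$.

We construct a \emph{state} $\sigma_t$ that is a function of $(W_t,\chi_{\le t})$ and determines $W_t$. Let $p_{a,t}(z)$ be the conditional density of the first $t$ entries of column $a$ given $\sigma_t$. We also construct functions $0\le g_{a,t}\le p_{a,t}$ determined by $\sigma_t$.

Start with $\sigma_0=W_0$ and $p_{a,0}=g_{a,0}=1$. For $t\ge1$ let
\begin{align}
\Omega_t=(\sigma_{t-1},\chi_t,W_t),\qquad p_a^\Omega=(1+\chi_{t,a}z_t)p_{a,t-1},\qquad g_a^\Omega=(1+\chi_{t,a}z_t)g_{a,t-1}.
\end{align}
By \eqref{markov}, $p_a^\Omega$ is the conditional density given $\Omega_t$. Let $V(\Omega_t)$ be the vector of all $\hat p^\Omega_a(A)$ and $\hat g_a^\Omega(A)$ with $a\le d$ and $|A|\le r$, divided by $\sqrt{2d(n+1)^r}$. Apply Lemma \ref{l:part} to $V$, conditionally on each value of $W_t$, and let $\sigma_t$ consist of $W_t$ and the cell of $\Omega_t$. Then $p_{a,t}=\E[p_a^\Omega|\sigma_t]$. Define
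\begin{align}
\tilde g_{a,t}=\E[g_a^\Omega|\sigma_t],\qquad
g_{a,t}=\begin{cases}p_{a,t}\I_{p_{a,t}\le2^L}&\text{if $L$ divides $t$},\\ \tilde g_{a,t}&\text{otherwise}.\end{cases}
\end{align}
Each step at most doubles the supremum, so $g_{a,t},\tilde g_{a,t}\le4^L$.

The same construction with time reversed, starting from $\sigma_n'=W_n$, gives states $\sigma'_t$ that are functions of $(W_t,\chi_{>t})$. Their densities depend on $z_{>t}$. Primes always refer to this backward construction.

\subsection{The approximate likelihood ratio}
Fix a state and omit $t$. Put $w_a=\langle g_a\rangle$ and $H_a=\langle p_a\log(e+p_a)\rangle$, and define
\begin{gather}
g_a^\circ=g_a\I_{p_a\le2^B}\I_{w_a\ge1-\omega},\qquad u_a=U[g_a^\circ],\\
\phi_a=\min\Bigl\{1,\ \langle p_a\I_{p_a>2^B}\rangle+\frac{1-w_a}{\omega}\Bigr\},\qquad \bar\phi_j=\av_j\phi_a+\frac1s .
\end{gather}
Considering the cases $w_a\ge1-\omega$ and $w_a<1-\omega$ separately gives
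\begin{align}\label{masses}
1-\langle g_a^\circ\rangle\le\phi_a,\qquad \langle g_a-g_a^\circ\rangle\le2w_a\phi_a .
\end{align}
Call $h$ \emph{tame} for the state if, for every $j$,
\begin{align}\label{tame}
|\av_ju_a|\le\omega\bar\phi_j,\qquad \av_ju_a^2\le K\mu^2\av_jH_a,\qquad \av_j\bigl(u_a^2\I_{|u_a|>1/4}\bigr)\le s^{-4}.
\end{align}
Let $\bar u_a=u_a$ if $h$ is tame and $|u_a|\le1/4$, and let $\bar u_a=0$ otherwise. For $a\in\mathcal B_j$ set
\begin{align}
\pi_a=1+\bar u_a-\av_j\bar u,\qquad F_a^0=w_a\pi_a,\qquad F_a^1=\lambda[g_a]-F_a^0,\qquad F_a^2=\lambda[p_a-g_a].
\end{align}
Thus $1/2\le\pi_a\le3/2$ and $\av_j\pi_a=1$. We call such a collection of factors a \emph{system}. For a system define
\begin{align}
Y=\E_h\prod_j\pi_{T_j},\qquad Z=\sum_{\iota}\E_h\prod_jF_{T_j}^{\iota_j},
\end{align}
where $\iota\in\{0,1,2\}^s$ ranges over vectors with at most $r$ ones and at most one two. Let $Z_t$ and $Z_t'$ be the values of $Z$ for $\sigma_t$ and $\sigma'_t$. Note that $Z_0=Z'_n=1$.

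At time $t\ge1$ we also use the \emph{left systems} $\mathcal S_0,\dots,\mathcal S_s$. In $\mathcal S_i$, the blocks $j\le i$ carry the factors of $\sigma_t$. The blocks $j>i$ carry the factors of $\sigma_{t-1}$, including $\pi_a$, multiplied by $1+h_t\chi_{t,a}$. Therefore
\begin{align}\label{ends}
Z(\mathcal S_0)=Z_{t-1}\mathcal L_t,\qquad Z(\mathcal S_s)=Z_t .
\end{align}
The \emph{right system} is that of $\sigma_t'$. Left factors depend on $h_{\le t}$ and right factors on $h_{>t}$.

In all these systems $1/4\le\pi_a\le3$ and $|F_a^i|\le\poly$. Consequently, changing one coordinate of $T$ changes $Y$ by a factor of at most $12$. Also, a product in which all but at most $r+2$ blocks carry $\pi$ or $F^0$, and the others carry factors bounded by $\poly$, has $h$-expectation at most
\begin{align}\label{crude}
\poly\cdot Y\le e^{2s}
\end{align}
in absolute value. The same holds for $Z$.

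\subsection{Statements}
Let $\alpha=30sK/L$. For $t\ge1$ let $\mathcal G_t$ be the event that the following hold.
\begin{itemize}
\item[(G1)] For every $j$, the densities $\av_j(p_a^\Omega p'_{a,t})$ and $\av_j(p_{a,t}p'_{a,t})$ are balanced.
\item[(G2)] Each of $\sigma_{t-1},\sigma_t,\sigma_t'$ satisfies $\sum_j\av_jH_a\le7sK$ and $\sum_j\av_j(1-w_a)\le\alpha$. Also $\sum_j\av_j(1-\langle\tilde g_{a,t}\rangle)\le\alpha$.
\item[(G3)] The cell of $\sigma_t$ is not the exceptional cell of Lemma \ref{l:part}.
\end{itemize}
Since $\alpha/\omega\le CK^{33}/s\le1$, condition (G2) implies $\sum_j\bar\phi_j\le CK^4$.

\begin{proposition}\label{p:good}
$\PP_0(\mathcal G_t)\ge1-2e^{-s^2}$.
\end{proposition}

In the next two propositions we fix data in $\mathcal G_t$ and one left system.
\begin{proposition}\label{p:base}
Let $M(h)=\prod_j\av_j(\pi_a\pi_a')$.
\begin{itemize}
\item[(i)] For all $h$ and all $i,i'\in\{0,1,2\}$, we have $\prod_j\av_j\bigl(\pi_a^i(\pi'_a)^{i'}\bigr)\le e^{CK^3}$.
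\item[(ii)] $\E_hM^2\le C$ and $\E_T(1+Y)(1+Y')\le C$.
\item[(iii)] For each of the three states and every $a$, we have $\PP_h(u_a\ne\bar u_a)\le Cs^{-2q}$.
\end{itemize}
\end{proposition}

An \emph{atom} on block $j$ is a family of functions of $h$, indexed by $a\in\mathcal B_j$, of one of the following forms. It may involve only the variables $h$ and the states of its own side.
\begin{itemize}
\item[(a)] $\psi_a$ with $|\psi_a|\le3$. Its cost is $\sup_h|\psi_a|$.
\item[(b)] $\psi\lambda_k[v_a]$ with $1\le k\le r$, $\psi\in\{1,h_t\}$, and $|v_a|\le p_a$ for the densities of one state. Its cost is $K\omega^k\langle|v_a|\rangle$. It is called \emph{wide} unless $|v_a|\le4^L$ for all $a$.
\item[(c)] $\psi_a(u_a-\bar u_a)$ with $|\psi_a|\le2$. Its cost is zero.
\end{itemize}
Atoms and costs are evaluated at $a=T_j$. On the left side, $X\preccurlyeq\tilde X$ means $\E_T[(X-\tilde X)^+Y']\le\poly\cdot K^{-q}$. On the right side it means the same with $Y$ in place of $Y'$.

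\begin{proposition}\label{p:prod}
Let $|J|\le r+2$, and let $\mathcal A_j$, $j\in J$, be atoms of which at most one is wide. Then
\begin{align}
\Bigl|\E_h\prod_{j\in J}\mathcal A_j\prod_{j\notin J}\pi_{T_j}\Bigr|\preccurlyeq CY\prod_{j\in J}\cost(\mathcal A_j).
\end{align}
The same holds on the right side.
\end{proposition}

Define the one-step errors $e_t=Z_t-\E[Z_{t-1}\mathcal L_t|\sigma_t]$ and $e'_{t-1}=Z'_{t-1}-\E[\mathcal L_tZ_t'|\sigma'_{t-1}]$. Conditional expectations are taken for fixed $T$, and plain $\E$ averages over both the data and $T$.
\begin{proposition}\label{p:step}
We have
\begin{gather}
\sum_{t=1}^n\E\bigl[|e_tZ_t'|+|Z_{t-1}e'_{t-1}|+|Z_{t-1}|\mathcal L_t(Z'_t)^-\bigr]\le C\frac{n\alpha^2}{L}+Cs^{-5},\label{step1}\\
\E(1-\E_TZ_n)^+\le C/K.\label{step2}
\end{gather}
\end{proposition}

\section{Auxiliary lemmas}
All degrees in this section are bounded in terms of $r$.

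\begin{lemma}\label{l:poly}
Let $\zeta_1,\dots,\zeta_n$ be independent and centered with $|\zeta_t|\le1$. Let $Q=\sum_{|A|=k}c_A\zeta_A$ with $\sum c_A^2\le1$. Then $\|Q\|_{L^\kappa}\le\kappa^{k/2}$ for all $\kappa\ge2$. If $0\le g\le e^\tau$ and $\tau\ge1$, then
\begin{align}\label{level}
\E[g|Q|^i]\le C\tau^{ik/2}(\E g+e^{-\tau}),\qquad i=1,2 .
\end{align}
\end{lemma}
\begin{proof}
For uniform signs the first claim is Bonami's inequality. In general, $\zeta_t$ is the conditional mean of a uniform sign given $\zeta_t$, and Jensen's inequality applies. Taking $\kappa=4\tau$ shows that $|Q|>e(4\tau)^{k/2}$ has probability at most $e^{-4\tau}$. By the Cauchy--Schwarz inequality, this event contributes at most $Ce^{\tau}e^{-2\tau}$ to \eqref{level}.
\end{proof}

\begin{lemma}\label{l:bal}
Let $p$ be balanced. If $\Theta$ is a sum of squares of polynomials of degree at most $2r+1$ and $\langle\Theta\rangle\le1$, then $\langle p\Theta^q\rangle\le C$. If $0\le v\le p$, then
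\begin{align}
\Bigl(\sum_{1\le|A|\le2r+1}\hat v(A)^2\Bigr)^{1/2}\le K(1-\langle v\rangle)+Cs^{-10}.
\end{align}
\end{lemma}
\begin{proof}
The part of $p$ of degree at most $2q(2r+1)$ has $L^2$ norm at most $2$. Hence $\langle p\Theta^q\rangle\le2\|\Theta\|_{L^{2q}}^q\le C$, by Lemma \ref{l:poly} and the triangle inequality. For $Q$ of degree at most $2r+1$ with $\langle Q\rangle=0$ and $\langle Q^2\rangle=1$, we get
\[
|\langle vQ\rangle|\le|\langle pQ\rangle|+K\langle p-v\rangle+\langle p|Q|\I_{|Q|>K}\rangle\le s^{-10}+K(1-\langle v\rangle)+CK^{1-2q}.\qedhere
\]
\end{proof}

For a function $G(h)$ define
\begin{align}
N_i(G)=\Bigl(\sum_{|A|=i}(\E_h[h_AG])^2\Bigr)^{1/2},\qquad [G]_m=\max_{0\le i\le m}\omega^{-i}N_i(G).
\end{align}
In particular, $[G]_0=|\E_hG|$.

\begin{lemma}\label{l:mult}
Suppose that $\av_jp_a$ is balanced, $|v_a|\le p_a$ and $1\le k\le r$. Suppose also that either $m=0$, or $|v_a|\le4^L$ for all $a$. Then, for every $G$ not depending on $a$,
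\begin{align}
\bigl[G\lambda_k[v_a]\bigr]_m\le C\omega^k\bigl(K\langle|v_a|\rangle+\varrho_a\bigr)[G]_{m+k},
\end{align}
where $0\le\varrho_a\le\poly$ and $\av_j\varrho_a\le CK^{1-q}$.
\end{lemma}
\begin{proof}
Normalize $[G]_{m+k}\le1$. Since $h_t$ takes two values, $h_t^2=\rho+\varsigma h_t$ with $0\le\rho\le\mu^2$ and $|\varsigma|\le\mu$. For a formal variable $\theta$ we have
\[
h_t(1+\theta h_tz_t)=\theta\rho z_t(1+\theta h_tz_t)+h_t(1+\theta\varsigma z_t-\theta^2\rho).
\]
Apply this for every $t\in A$ in $h_A\prod_t(1+\theta h_tz_t)$, and take the coefficient of $\theta^k$. This gives
\begin{align}\label{ldu}
\E_h\bigl[h_AG\lambda_k[v_a]\bigr]=\sum_{k_1+k_2+k_3=k}\ \sum_{\substack{A=A_0\sqcup A_1\\|A_1|=k_1}}\rho^{k_1}\langle v_az_{A_1}D_{A_0}P_{A_0}\rangle .
\end{align}
Here $D_{A_0}$ is the coefficient of $\theta^{k_2}$ in $\prod_{t\in A_0}(1+\theta\varsigma z_t-\theta^2\rho)$, so $|D_{A_0}|\le C\omega^{k_2}$, and
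\[
P_{A_0}=\sum_{|A'|=k_3,\ A'\cap A_0=\emptyset}\E_h[h_{A_0\cup A'}G]\,z_{A'} .
\]

Fix $|A|=i\le m$ and $(k_1,k_2,k_3)$. By Parseval's identity, $\sum_{|A_0|=i-k_1}P_{A_0}^2=C\omega^{2(i-k_1+k_3)}\Theta$ for some $\Theta$ as in Lemma \ref{l:bal}. Let $Q$ range over homogeneous multilinear polynomials of degree $k_1$ with unit norm. For any $f(z)$,
\[
\sum_{|A_1|=k_1}\langle v_az_{A_1}f\rangle^2=\sup_Q\langle v_aQf\rangle^2\le\sup_Q\langle|v_a|Q^2\rangle\langle|v_a|f^2\rangle\le CL^{k_1}(\langle|v_a|\rangle+e^{-L})\langle|v_a|f^2\rangle ,
\]
where the last step is \eqref{level}. If $m=0$, then $k_1=0$ and this step needs no bound on $v_a$.

Since $\rho^2L\le\omega^4$, the triple $(k_1,k_2,k_3)$ contributes at most
\[
C\omega^{i+k}\bigl((\langle|v_a|\rangle+e^{-L})\langle|v_a|\Theta\rangle\bigr)^{1/2}
\]
to $N_i$. Now $\langle|v_a|\Theta\rangle\le K^2\langle|v_a|\rangle+\langle p_a\Theta\I_{\Theta>K^2}\rangle$. The inequality of the lemma follows with $\varrho_a=Ke^{-L}+(2\langle p_a\Theta\I_{\Theta>K^2}\rangle)^{1/2}$. The bounds on $\varrho_a$ follow from $\Theta\le(n+1)^r$ and Lemma \ref{l:bal}.
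\end{proof}

\begin{lemma}\label{l:part}
Let $\Omega$ be a finite random variable and $V(\Omega)$ a vector with $\|V\|_2\le1$. The values of $\Omega$ can be divided into at most $2+s^2e^{1/\eta}$ cells as follows. One cell is exceptional and has probability at most $e^{-s^2}$. Every other cell $\mathcal C$ satisfies, for every function $c(\Omega)$ with $|c|\le e^{2s}$,
\begin{align}
\bigl\|\E\bigl[c\,(V-\E[V|\mathcal C])\,\big|\,\mathcal C\bigr]\bigr\|_2\le\sqrt{3s\eta}\,\bigl(\E[|c|\,|\,\mathcal C]+2\bigr).
\end{align}
\end{lemma}
\begin{proof}
Among the non-empty subsets of the values not yet assigned, choose $\mathcal C$ to maximize $\|\E[V|\mathcal C]\|_2^2+\eta\log\PP(\mathcal C)$. It carries at least an $e^{-1/\eta}$ fraction of the remaining probability. After $\lceil s^2e^{1/\eta}\rceil$ such choices, the rest forms the exceptional cell.

Let $\bar V=\E[V|\mathcal C]$. Take a proper subset of $\mathcal C$ with conditional probability $x$ and mean $\bar V+\delta$. Comparing $\mathcal C$ with this subset and with its complement in $\mathcal C$ gives
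\[
2\bar V^\top\delta+\|\delta\|_2^2\le\eta\log\frac1x,\qquad -\frac{2x}{1-x}\bar V^\top\delta\le\eta\log\frac1{1-x}\le\frac{\eta x}{1-x}.
\]
Thus $\|\delta\|_2^2\le\eta(1+\log(1/x))$, and so $x\|\delta\|_2\le\sqrt{3s\eta}\,(x+e^{-2s})$. Integrate this over the level sets of $c^+$ and $c^-$.
\end{proof}

\section{Proofs of the key propositions}
\subsection{Proof of Proposition \ref{p:good}}
For non-empty $A$, the Fourier coefficients in (G1) are conditional expectations of $\av_j\prod_{i\in A}\chi_{i,a}$, by \eqref{markov}. This is a mean of $D$ independent uniform signs. By Hoeffding's and Markov's inequalities, such a coefficient exceeds $\delta$ in absolute value with probability at most $(4/\delta)e^{-D\delta^2/8}$. Take $\delta=s^{-10}(n+1)^{-q(2r+1)}$ and use a union bound. Since $C_\gamma$ is large, (G1) fails with probability at most $e^{-2s^2}$.

A state has at most $4^{\ell b}(2+s^2e^{1/\eta})\le e^{3Kd}$ values. Except with probability $e^{-Kd}$, its value has probability at least $e^{-4Kd}$. For such a value, independence of the columns gives $\sum_a\langle p_a\log p_a\rangle\le4Kd$. Since $H_a\le\langle p_a\log p_a\rangle+e$, we get $\sum_j\av_jH_a\le7sK$.

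When $L$ divides $t$, this implies $\sum_j\av_j(1-w_a)\le7sK/(L\log2)\le\alpha/2$. The value of this sum at other times, and its value for $\tilde g$, is an iterated conditional expectation of its value at the preceding multiple of $L$. By Jensen's inequality, its expected excess over $\alpha/2$ is at most $se^{-Kd}$. The same applies to backward states, so (G2) fails with probability at most $e^{-2s^2}$. Lemma \ref{l:part} covers (G3). \qed

\subsection{Proof of Proposition \ref{p:base}}
By \eqref{tame} and (G2), each state satisfies, for every $h$,
\begin{align}\label{always}
|\av_j\bar u|\le2\omega\bar\phi_j,\qquad \sum_j\av_j(\pi_a-1)^2\le7K^3 .
\end{align}
Condition (G1) gives $|\av_j\chi_{t,a}|\le s^{-10}$. By the Cauchy--Schwarz inequality and $s\mu^2=K$, each left system therefore satisfies
\[
\sum_j\av_j(\pi_a-1)^2\le CK^3,\qquad \sum_j|\av_j\pi_a-1|\le CK^2 .
\]
Expanding to second order around $\pi_a=\pi_a'=1$ proves (i).

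For (ii), let $u_a^*$ be $u_a$ if $h$ is tame for the corresponding state, and zero otherwise. Let $x_a=\chi_{t,a}$ in blocks that use $\sigma_{t-1}$, and $x_a=0$ in the others. By \eqref{tame}, $\av_j(u_a^*-\bar u_a)^2\le s^{-4}$. Together with \eqref{always}, this gives
\[
\log M\le P+C\sum_j(s^{-2}+\omega\bar\phi_j+\omega\bar\phi'_j)\le P+1,
\]
where
\[
P=\sum_j\Bigl(\av_j\bigl[(1+u_a^*)(1+h_tx_a)(1+u_a'^*)\bigr]-1\Bigr).
\]
According to which of the three states $h$ is tame for, $P$ equals one of eight multilinear polynomials. Each has degree at most $2r+1$ and no constant term.

In block $j$, group the monomials by whether they use $u_a$ and whether they use $u_a'$. The coefficients in a group are Fourier coefficients of $\av_j[v_a(1+x_az_t)v_a']$. Here $v_a=g_a^\circ$ if $u_a$ is used and $v_a=p_a$ otherwise, and similarly for $v_a'$. This function lies below a density in (G1), and by \eqref{masses} its mass is at least $1-\bar\phi_j-\bar\phi_j'$. By Lemma \ref{l:bal}, the coefficient vector of each polynomial has norm at most $CK^5$.

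By Lemma \ref{l:poly} with $\kappa=K^4$, each polynomial has $L^\kappa$ norm at most $C\mu K^7\le1/e$. Thus $\PP_h(P>1)\le8e^{-K^4}$, and (i) gives $\E_hM^2\le C$. We have $\E_TYY'=\E_hM$ and $\E_TY'=1$. The same argument with $\pi_a'=1$ bounds $\E_TY$.

For (iii), divide $g_a^\circ$ according to the dyadic size of $\log(e+p_a)$, and apply \eqref{level} to each piece. This yields
\[
\Bigl(\sum_{|A|=k}\hat g_a^\circ(A)^2\Bigr)^{1/2}\le C+C\langle g_a^\circ\log^{k/2}(e+p_a)\rangle\le CB^{(k-1)/2}\min\{B,H_a\}^{1/2}.
\]
Recall that $\mu^2B=K^{-2}$. For every fixed $\kappa$, Lemmas \ref{l:poly} and \ref{l:bal} now give
\[
\|u_a\|_{L^\kappa}\le C_\kappa\min\{K^{-1},\mu\sqrt{H_a}\},\qquad \|\av_ju_a\|_{L^\kappa}\le C_\kappa\mu K\bar\phi_j\le C_\kappa\omega\bar\phi_j/K .
\]
Apply Markov's inequality with $\kappa$ large. The event $|u_a|>1/4$, and the failure of each condition in \eqref{tame}, then have probability smaller than any fixed power of $1/s$. \qed

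\subsection{Proof of Proposition \ref{p:prod}}
Let $\Pi=\prod_{j\notin J}\pi_{T_j}$, so that $\E_h\Pi\le CY$. All atoms are bounded by $\poly$.

Suppose first that the atom on some block $j$ has form (c). The left-hand side, multiplied by $Y'$ and averaged over $T$, is at most $\poly\cdot\E_h[M\av_j\I_{u_a\ne\bar u_a}]$. By Proposition \ref{p:base} (ii) and (iii), this is at most $\poly\cdot s^{-q}$.

Otherwise, replace $\Pi$ by $\Pi^\circ=\Pi\,\I_{\Pi\le\exp(K^4)}$. We have $\Pi-\Pi^\circ\le e^{-K^4}\Pi^2$. By Proposition \ref{p:base} (i), the resulting error, multiplied by $Y'$ and averaged, is at most $\poly\cdot e^{CK^3-K^4}$.

Let $\Psi$ be the product of the atoms of form (a) and of the factors $\psi$ in the atoms of form (b). Applying \eqref{level} to the variables $h_t/\mu$ gives
\[
N_i(\Psi\Pi^\circ)\le C(\mu K^2)^i\sup_h|\Psi|\,(Y+e^{-K^4}).
\]
Since $\mu K^2\le\omega$, we get $[\Psi\Pi^\circ]_{r(r+2)}\le C\sup_h|\Psi|\,(Y+e^{-K^4})$.

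Now multiply by the polynomials $\lambda_k[v_{T_j}]$ one at a time, using Lemma \ref{l:mult}. The function multiplied at the step for block $j$ does not depend on $T_j$. The wide atom, if there is one, comes last, with $m=0$. We obtain the claimed bound, plus exponentially small terms and boundedly many terms of the form $\poly\cdot Y\varrho_{T_j}$. Since $YY'$ changes by a bounded factor with $T_j$, we have $\E_T[YY'\varrho_{T_j}]\le CK^{1-q}$. The proof on the right side is identical. \qed

\subsection{Proof of Proposition \ref{p:step}}
All integrands are at most $e^{10s}$. By Proposition \ref{p:good}, the complement of $\mathcal G_t$ contributes a negligible amount. In Steps 1 and 2 we work on $\mathcal G_t$.

\subsubsection{Step 1: expansion into atoms}
By the definitions,
\[
F_a^1=U[g_a-g_a^\circ]+(1-w_a)\bar u_a+w_a\av_j\bar u+(u_a-\bar u_a),\qquad F_a^2=(1-w_a)+U[p_a-g_a].
\]
If $w_a<1-\omega$, then $\bar u_a=0$; otherwise $1-w_a\le\omega\phi_a$. By \eqref{masses} and \eqref{always}, $F_{T_j}^1$ is therefore a sum of boundedly many atoms, none of them wide, with total cost at most
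\[
Cw_{T_j}c_j,\qquad\text{where } c_j=K\omega\phi_{T_j}+\omega\bar\phi_j .
\]
The factor $F^2_{T_j}$ is the constant $1-w_{T_j}$ plus atoms of total cost at most $CK\omega(1-w_{T_j})$. Multiplication by $1+h_t\chi_{t,a}$ preserves the forms of the atoms and at most doubles the costs.

Under the probability measure on $T$ proportional to $YY'$, each $T_j$ has a bounded density given the others. Hence the expectation of $\exp(\sum_j\phi_{T_j})$ is at most $e^{CK^4}$. It follows that
\begin{align}\label{smallcost}
\sum_jc_j\le CK^5\omega=C/K
\end{align}
outside a set of probability $e^{-K^4}$. By \eqref{crude}, this set does not affect the relation $\preccurlyeq$.

In $Z$, fix the position of the two, or its absence. The leading term uses $F^0$ in all other blocks, and the constant part of $F^2$. It equals a non-negative product of the numbers $w_{T_j}$ and $1-w_{T_j}$, times a quantity of size at least $Y/C$. By Proposition \ref{p:prod} and \eqref{smallcost}, the other terms together are at most $C/K$ times the leading term, in the sense of $\preccurlyeq$. The products of the $w_{T_j}$ and $1-w_{T_j}$ sum to at most one. On both sides we conclude that
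\begin{align}\label{positive}
|Z|\preccurlyeq CY,\qquad (1-C/K)\,Y\prod_jw_{T_j}\preccurlyeq Z .
\end{align}

In particular, $(Z_t')^-\preccurlyeq0$. By \eqref{ends} and \eqref{crude}, the third term of \eqref{step1} is at most $\poly\cdot K^{-q}\le Cs^{-10}$ for each $t$. For the system of $\sigma_n$ we have $Y'=1$ and
\[
\E_T\Bigl[Y\prod_jw_{T_j}\Bigr]=\E_h\prod_j\av_j(w_a\pi_a)\ge1-\tfrac32\alpha .
\]
Together with \eqref{positive}, this proves \eqref{step2}.

\subsubsection{Step 2: replacing one block}
Fix $j$. For $i=0,1$, let $S_i$ be the sum of the products $\prod_{j'\ne j}F^{\iota_{j'}}_{T_{j'}}$ with exactly $i$ twos and fewer than $r$ ones. Let $S_i^*$ be the corresponding sum with exactly $r$ ones. These sums are the same for $\mathcal S_{j-1}$ and $\mathcal S_j$.

Let $\mathcal A$ be an atom on block $j$, which is not wide if $i=1$. Step 1 and Proposition \ref{p:prod} give
\begin{gather}
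|\E_h\mathcal AS_i|\preccurlyeq CY\cost(\mathcal A),\qquad |\E_h\mathcal AS_i^*|\preccurlyeq CK^{-r}Y\cost(\mathcal A),\label{S}\\
|\E_h\mathcal AS_1|\preccurlyeq CY\cost(\mathcal A)\sum_{j'\ne j}(1-w_{T_{j'}}).\label{S1}
\end{gather}
Write $a=T_j$. In each of the two systems,
\[
Z=\E_h\bigl[(F_a^0+F_a^1+F_a^2)S_0+(F_a^0+F_a^1)S_1\bigr]+\E_h\bigl[F_a^0(S_0^*+S_1^*)+F_a^2S_0^*\bigr].
\]
By \eqref{S}, the absolute value of the last expectation is $\preccurlyeq Cs^{-10}Y$.

If $v$ depends only on $z_{<t}$, then
\[
(1+h_t\chi_{t,a})\lambda[v]=\lambda[(1+\chi_{t,a}z_t)v]+h_t\lambda_r[\chi_{t,a}v].
\]
Hence, apart from the starred terms, $Z(\mathcal S_j)-Z(\mathcal S_{j-1})=O_j+R_j+M_j$, where
\begin{align*}
O_j&=-\E_h\bigl[h_t\lambda_r[\chi_{t,a}p_{a,t-1}]S_0+h_t\lambda_r[\chi_{t,a}g_{a,t-1}]S_1\bigr],\\
R_j&=\E_h\bigl[\lambda[g_{a,t}-\tilde g_{a,t}]S_1\bigr],\\
M_j&=\E_h\bigl[\lambda[p_{a,t}-p_a^\Omega]S_0+\lambda[\tilde g_{a,t}-g_a^\Omega]S_1\bigr].
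\end{align*}
By \eqref{S}, $|O_j|\preccurlyeq CK\omega^rY\le Cs^{-10}Y$.

The term $R_j$ vanishes unless $L$ divides $t$. In that case $|g_{a,t}-\tilde g_{a,t}|\le\min\{p_{a,t},4^L\}$, so $\lambda[g_{a,t}-\tilde g_{a,t}]$ is a sum of atoms that are not wide. Their total cost is at most $C\langle|g_{a,t}-\tilde g_{a,t}|\rangle$. By (G2), $\sum_j\av_j\langle|g_{a,t}-\tilde g_{a,t}|\rangle\le2\alpha$.

Multiply these bounds by $|Z_t'|\preccurlyeq CY'$, using \eqref{crude} for the remainders, and average over $T$. For $R_j$ use \eqref{S1}, (G2), and the fact that $YY'$ changes by a bounded factor with any two coordinates of $T$. We obtain
\begin{align}\label{nonmerge}
\E_T\Bigl[\Bigl|Z_t-Z_{t-1}\mathcal L_t-\sum_jM_j\Bigr|\,|Z_t'|\Bigr]\le Cs^{-9}+C\alpha^2\,\I_{L\text{ divides }t}.
\end{align}

\subsubsection{Step 3: averaging within a cell}
Fix a non-exceptional value of $\sigma_t$ and all coordinates of $T$ except $T_j$. The term $M_j$ is a sum of products of two factors. The first is a rescaled coordinate of $\E[V|\sigma_t]-V(\Omega_t)$. The second is $c(\Omega_t)=\E_h[h_AS_i]$, which does not depend on $T_j$ and obeys \eqref{crude}. Lemma \ref{l:part} gives
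\[
\av_j\bigl|\E[M_j|\sigma_t]\bigr|\le\poly\cdot\sqrt\eta\ \E[1+Y|\sigma_t],
\]
where $Y$ may be evaluated at any value of $T_j$.

By \eqref{markov}, $\sigma_t'$ is independent of $\Omega_t$ given $\sigma_t$. Using $|Z_t'|\le\poly\cdot Y'$ and Proposition \ref{p:base} (ii), we get
\[
\E\bigl[|\E[M_j|\sigma_t]|\,|Z_t'|\bigr]\le\poly\cdot\sqrt\eta\le Cs^{-10}.
\]
With \eqref{nonmerge} and the same conditional independence, this yields
\[
\E|e_tZ_t'|\le Cs^{-9}+C\alpha^2\,\I_{L\text{ divides }t}.
\]
Summing over $t\le n\le s^4$ bounds the first term of \eqref{step1}. Reversing time exchanges the two constructions and bounds the second term in the same way. \qed

\section{Proofs of Theorems \ref{t:det} and \ref{t:main} and Proposition \ref{p:upper}}\label{sec:last}
\subsection{Proof of Theorem \ref{t:det}}
Expectations are again under $\PP_0$. The exact likelihood ratio of $\sigma_t$ is $\Lambda_t=\E[\prod_{i\le t}\mathcal L_i|\sigma_t]$. By \eqref{markov}, $\Lambda_t=\E[\Lambda_{t-1}\mathcal L_t|\sigma_t]$. Let $\Delta_t=(Z_t-\Lambda_t)^+$. Since $\Lambda_t\ge0$ and $\mathcal L_t\ge0$,
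\[
\Delta_t\le|Z_t|,\qquad \Delta_t\le\E[\Delta_{t-1}\mathcal L_t|\sigma_t]+|e_t| .
\]
Using \eqref{markov} at time $t$, we obtain
\[
\E[\Delta_t(Z_t')^+]\le\E[\Delta_{t-1}\mathcal L_tZ_t']+\E[|Z_{t-1}|\mathcal L_t(Z_t')^-]+\E|e_tZ_t'| .
\]
Using it at time $t-1$, we obtain
\[
\E[\Delta_{t-1}\mathcal L_tZ_t']=\E[\Delta_{t-1}(Z'_{t-1}-e'_{t-1})]\le\E[\Delta_{t-1}(Z'_{t-1})^+]+\E|Z_{t-1}e'_{t-1}| .
\]
Since $\Delta_0=0$ and $Z_n'=1$, summing over $t$ shows that $\E\Delta_n$ is at most the left-hand side of \eqref{step1}.

The state $\sigma_n$ determines the output. The total variation distance between its laws under $\PP_0$ and $\E_T\PP_T$ equals
\[
\E(1-\E_T\Lambda_n)^+\le\E(1-\E_TZ_n)^++\E\Delta_n\le\frac CK+C\frac{n\alpha^2}{L}\le\frac CK+C\frac{nK^{80}}{s^4}.
\]
This proves the theorem. \qed

\subsection{Proof of Theorem \ref{t:main}}
Apply the conversion of Section \ref{sec:red} to $s\lfloor d/s\rfloor\ge d/2$ columns, and fill the remaining coordinates of $\mathbf z_t$ with independent standard normals. The densities used are valid because $|\psi_y^\circ|\le1$ and $\int\varphi\psi_y^\circ=0$. All randomness of the conversion is placed in the seed, so that every pass sees the same converted samples. The composition is an $(\ell,b)$-procedure. By Theorem \ref{t:det}, the probabilities of the event $\|\hat\vb\|_2\ge1/3$ under $\PP_0$ and $\E_T\PP_T$ differ by at most $2C_\gamma s^{-\gamma}$.

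Under $\PP_0$, the converted data follow \eqref{model:clean} with $\Sigma=I/2$, $\vb^*=0$ and standard normal noise.

Now fix $T$, and let $\mathbf v$ be its indicator vector divided by $\sqrt s$. Consider the Gaussian law with $y\sim N(0,1)$, $\mathbf z|y\sim N(y\mathbf v,I)$ and $\vx=\mathbf z/\sqrt2$. It is a model \eqref{model:clean} with
\[
\Sigma=(I+\mathbf v\mathbf v^\top)/2,\qquad \vb^*=\mathbf v/\sqrt2,
\]
and independent noise $N(0,1/2)$.

Under $\PP_T$, given $h_t=h_+$ and $y$, the coordinates of $\mathbf z_t$ are independent. Those outside $T$ are standard normal, and those in $T$ have density $\varphi\cdot(1+h_+\psi_y^\circ)$. The $L^1$ distance from this density to $\varphi(\cdot-y/\sqrt s)$ is at most
\[
2\int\bigl(\varphi(z)+\varphi(z-y/\sqrt s)\bigr)\I_{|\psi_y(z)|>1/2}\,dz .
\]
On the set in this integral, $|y|\,|z-y/(2\sqrt s)|\ge\sqrt s\,h_+/4\ge s^{\gamma/4}/8$. By Gaussian tail bounds, the distance averaged over $y$ is at most $C\exp(-cs^{\gamma/4})$ for a numerical $c>0$.

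Hence, with probability tending to one as $s\to\infty$, the converted data can be coupled to agree with an i.i.d.\ clean sample whenever $h_t=h_+$. The number of other samples exceeds $o\ge2\varepsilon n$ with probability at most $e^{-\varepsilon n/3}$. The adversary replaces these samples by the converted ones when their number is at most $o$, and does nothing otherwise.

Suppose that the error were below $1/3$ with probability greater than $2/3$ in all these models. Since $1/\sqrt2>2/3$, the event $\|\hat\vb\|_2\ge1/3$ would have probability at most $1/3$ under $\PP_0$. For large $s$ it would have probability at least $3/5$ under every $\PP_T$. This is a contradiction. \qed

\subsection{Proof of Proposition \ref{p:upper}}
Let $m=\lceil80s^2\log d\rceil$, and work in rounds of $m$ samples. In each round, use the seed to choose $\lfloor D/m\rfloor$ columns uniformly from each block, and store their entries. This takes at most $d$ bits. Reject $\PP_0$ if, in some round, two distinct stored columns have empirical correlation above $1/(2s)$.

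Two columns of $T$ have correlation $1/s$. By Hoeffding's inequality, each comparison errs with probability at most $e^{-m/(8s^2)}\le d^{-10}$. In a given round, the columns of $T$ are chosen independently, each with probability between $1/(2m)$ and $1/m$. At least two are therefore chosen with probability at least $c(s/m)^2$, for a numerical $c>0$.

Thus $O(m^2/s^2)$ rounds detect $\PP_T$ with probability at least $9/10$, and a union bound controls the error under $\PP_0$. The number of samples is $O(m^3/s^2)=O(s^4\log^3d)$. \qed

\end{document}
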